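# A Short Proof of the Out-of-Sample Guarantee for Data-Driven Multistage Stochastic Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Park, Jia and Hanasusanto bound the suboptimality incurred when the conditional expectations in a Markovian multistage stochastic linear program are replaced by kernel estimates. Their proof combines a moderate deviation principle with covering arguments nested across the stages. We give a short elementary proof of the same guarantee. We dominate the error in the cost-to-go functions by a function that does not depend on the data, and bound its mean by the tower property. The only probabilistic inequalities needed are Markov's inequality and the union bound. The argument also yields a finite-sample bound in which the harmonic mean of the density replaces its smallest sampled value.

**Keywords** multistage stochastic linear program · Nadaraya-Watson estimator · Markov dependence · sample complexity

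## 1 Introduction

Multistage stochastic linear programs are usually discretized before a method such as stochastic dual dynamic programming [10] is applied. For conditional sampling, the classical sample size bounds grow exponentially with the number of stages $T$ [11]. Park, Jia and Hanasusanto [9] instead link $N$ observed trajectories of a $p$-dimensional Markov process by Nadaraya-Watson (NW) weights. Their main result [9, Theorem 3] bounds the suboptimality of the resulting first-stage decision. Up to logarithms, its explicit dependence on $T$ and $N$ is $T^{3/2}N^{-2/(p+4)}$.

Their proof starts from a one-stage estimate of Srivastava et al. [12], which rests on the moderate deviation principle of Mokkadem et al. [7]. A backward induction then subjects each estimate to further union bounds at every earlier stage. Finite-sample arguments are known in neighboring settings. Wang et al. [13] treat static problems with a spherical kernel. Park and Hanasusanto [8] treat two long trajectories, assume a transition density bounded away from zero, and obtain the slower rate $N^{-1/(p+2)}$. For nearest-neighbor weights, Bertsimas and McCord [2] bound the total error by the sum of the worst one-stage errors.

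Summing worst-case errors does not directly recover the theorem of [9]. With bandwidth $h$, Taylor's formula bounds the NW bias by a multiple of $h^2/f$ at a point of density $f$. The theorem allows only about $h^2/\sqrt f$, and a smooth density with compact support takes arbitrarily small values.

We average the errors instead. We construct a deterministic majorant of the error, so that one concentration inequality applies both to the cost-to-go functions and to the majorant. The factor $1/f$ is then integrated against $f$ and contributes only the volume of the support.

Several ingredients are borrowed. Nets are used as in [9,11], and the exponential moment calculation is the usual one behind Bernstein's inequality [3]. Integrating a reciprocal density is standard in kernel regression [4, Chapter 5]. Jin et al. [6] bound the suboptimality of a pessimistic algorithm by an expected sum of confidence widths; here the widths enter only the analysis. Recursions that lose a factor $1+1/T$ per stage appear in [1].

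The paper makes two contributions.

1. We prove the guarantee of [9] (Theorem 2 below) from one elementary lemma and one induction. We need no moderate deviation theory, no nested coverings, and no Lipschitz estimate for the approximate cost-to-go functions.
2. The induction gives an explicit bound for every $N\ge2$ (Theorem 1). It retains the conditional variances and requires no lower bound on the density.

**Notation and terminology.** We write $[N]=\{1,\dots,N\}$ and mark the random parameters with a tilde. Norms are Euclidean, $\mathbb V$ denotes variance, and vol denotes Lebesgue measure. For a function $\phi$ of the stage-$t$ parameter, $\mathbb E[\phi\mid\xi]$ abbreviates $\mathbb E[\phi(\tilde\xi_t)\mid\tilde\xi_{t-1}=\xi]$.

## 2 Problem Statement

Let $\xi_t\in\Xi_t\subset\mathbb R^p$ list the random entries of $(c_t,b_t,A_t,B_t)$, and let
$$\mathcal X_t(x,\xi_t)=\{x_t\in\mathbb R^{d_t}_+: A_tx_t+B_tx=b_t\}.$$
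Given $x_0$, the true problem is the dynamic program
$$Q_t(x,\xi_t)=\min_{x_t\in\mathcal X_t(x,\xi_t)}c_t^\top x_t+\mathcal Q_{t+1}(x_t,\xi_t),\qquad \mathcal Q_{t+1}(x_t,\xi_t)=\mathbb E[Q_{t+1}(x_t,\cdot)\mid\xi_t],\tag{2.1}$$
with $\mathcal Q_{T+1}\equiv0$. Its feasible states are
$$\mathcal S_0=\{x_0\},\qquad \mathcal S_t(\xi)=\bigcup_{x\in\mathcal S_{t-1}}\mathcal X_t(x,\xi),\qquad \mathcal S_t=\bigcup_{\xi\in\Xi_t}\mathcal S_t(\xi).$$

### 2.1 Assumptions

We work in the setting of [9].

- **(A1) Markov property.** The process $(\tilde\xi_t)$ is Markov and starts at a deterministic point, so $\Xi_1=\{\xi_1\}$.
- **(A2) Data.** We observe $N\ge2$ independent copies $(\xi^i_1,\dots,\xi^i_T)$, $i\in[N]$, of the process.
- **(A3) Recourse.** The set $\mathcal X_t(x,\xi)$ is nonempty and compact for all $x\in\mathcal S_{t-1}$ and $\xi\in\Xi_t$.
- **(A4) Support.** Each $\Xi_t$ is compact.
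- **(A5) Smoothness.** For $t\ge3$, the pair $(\tilde\xi_{t-1},\tilde\xi_t)$ has a twice continuously differentiable density $f_{t-1,t}$ on $\mathbb R^{2p}$ with bounded derivatives.
- **(A6) Bandwidth.** We have $h=h_0N^{-1/(p+4)}$ for a constant $h_0>0$.

Appendix A.2 also covers densities that are smooth only within a convex support.

For $t\ge2$, let $f_t$ be the marginal density of $\tilde\xi_t$. Almost surely it is positive at all sample points. Wherever it is positive, we use the transition density $f_{t,t+1}/f_t$. For the deterministic first stage we set $f_1(\xi_1)=1$.

### 2.2 Discretized Problem

Let $\mathcal K(u)=e^{-\|u\|}$, $\kappa=\int\mathcal K$ and $\kappa_2=\int\mathcal K^2$. For a function $\phi$ on $\Xi_t$, the NW estimate of $\mathbb E[\phi\mid\xi]$ is
$$\hat{\mathbb E}[\phi\mid\xi]=\frac{\sum_{j\in[N]}K_j\,\phi(\xi_t^j)}{\sum_{j\in[N]}K_j},\qquad K_j=\mathcal K\Big(\frac{\xi-\xi_{t-1}^j}{h}\Big)\in(0,1].$$
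Replacing $\mathbb E$ by $\hat{\mathbb E}$ throughout (2.1) defines $\hat Q_t$ and $\hat{\mathcal Q}_t$.

Let $x_1^\star$ and $\hat x_1$ be optimal first-stage decisions of the true and discretized problems. The quantity to be bounded is
$$\Delta=\big(c_1^\top\hat x_1+\mathcal Q_2(\hat x_1,\xi_1)\big)-\big(c_1^\top x_1^\star+\mathcal Q_2(x_1^\star,\xi_1)\big).$$
Since $\hat x_1$ is no worse than $x_1^\star$ in the discretized problem,
$$\Delta\le2\sup_{x\in\mathcal S_1}\big|\hat{\mathcal Q}_2(x,\xi_1)-\mathcal Q_2(x,\xi_1)\big|.\tag{2.2}$$

### 2.3 Problem Constants

The guarantee of [9] is stated in terms of four positive quantities.

- $L_t$ is a Lipschitz constant of $Q_t(\cdot,\xi)$ on $\mathcal S_{t-1}$, valid for all $\xi\in\Xi_t$. Appendix A.1 discusses its finiteness.
- $\sigma_t^2$ bounds $\mathbb V[Q_t(x,\cdot)\mid\xi]$ for all $\xi\in\Xi_{t-1}$ and $x\in\mathcal S_{t-1}(\xi)$.
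- $D_t$ bounds the diameter of each feasible region $\mathcal X_t(x,\xi)$.
- $g_t=\min_{i\in[N]}f_t(\xi_t^i)/(2\kappa_2)$ is the smallest sampled value of the scaled marginal density of [12].

We also use
$$V_t=\mathbb E\big[1/f_t(\tilde\xi_t)\big].$$
Thus $V_1=1$ and $V_t=\operatorname{vol}\{f_t>0\}<\infty$ for $t\ge2$.

Finally, the states and costs are bounded. By (A3), $A_tx\ne0$ for every unit vector $x\ge0$. By (A4), there is therefore an $\alpha>0$ with $\|A_tx\|\ge\alpha\|x\|$ for all $x\ge0$ and $\xi_t\in\Xi_t$. Feasible decisions satisfy $\|x_t\|\le\|b_t-B_tx_{t-1}\|/\alpha$, so by induction they all have norm at most some $r$. Hence there is an $R>0$, independent of the data, with
$$|Q_t|\le R/2\quad\text{and}\quad|\hat Q_t|\le R/2\qquad\text{on }\mathcal S_{t-1}\times\Xi_t.$$

## 3 Out-of-Sample Performance Guarantee

### 3.1 One-Stage Bound

We first record the usual bias estimate. If $f_{t-1}(\xi)>0$ and $G$ is bounded and measurable on $\Xi_t$, then
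$$\mathbb E\Big[\mathcal K\Big(\frac{\xi-\tilde\xi_{t-1}}h\Big)G(\tilde\xi_t)\Big]\le\nu_t\Big(f_{t-1}(\xi)\,\mathbb E[G\mid\xi]+\beta_t\sup|G|\Big).\tag{3.1}$$
For $t=2$ this is an identity with $\nu_2=1$ and $\beta_2=0$. For $t\ge3$ the left side equals
$$h^p\int_{\Xi_t}G(y)\int\mathcal K(u)f_{t-1,t}(\xi+hu,y)\,du\,dy.$$
Expand the density around $(\xi,y)$. The linear term integrates to zero because $\mathcal K$ is even. Thus (3.1) holds with
$$\nu_t=\kappa h^p,\qquad\beta_t=M_th^2,\qquad M_t=\frac{\operatorname{vol}(\Xi_t)}{2\kappa}\,\sup\|\nabla^2f_{t-1,t}\|\int\|u\|^2\mathcal K(u)\,du.$$

**Lemma 1 (Bound for a Fixed Function)** *Let $2\le t\le T$, $i\in[N]$, $0<\lambda\le1/R$ and $\ell>0$. Condition on the $i$-th trajectory and write $\xi=\xi_{t-1}^i$. Fix a measurable function $\phi$ on $\Xi_t$ with values in an interval of length $R$. With probability at least $1-e^{1-\ell}$,*
$$\hat{\mathbb E}[\phi\mid\xi]-\mathbb E[\phi\mid\xi]\le\lambda\mathbb V[\phi\mid\xi]+\frac{\rho}{f_{t-1}(\xi)},\qquad\text{where }\ \rho=\frac{2\ell}{\lambda(N-1)\nu_t}+4R\beta_t.\tag{3.2}$$

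*Proof* Let $\varepsilon$ be the right side of the inequality and write $f=f_{t-1}(\xi)$. The left side never exceeds $R$, so we may assume $\varepsilon<R$. Put
$$U=\lambda\big(\phi-\mathbb E[\phi\mid\xi]-\varepsilon\big),\qquad G=e^U-1.$$
Then (3.2) fails exactly when $\sum_jK_jU(\xi_t^j)>0$.

Since $-2\lambda R\le U\le\lambda R\le1$, we have $|G|\le2\lambda R$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives
$$\mathbb E[G\mid\xi]\le e^{\lambda^2\mathbb V[\phi\mid\xi]-\lambda\varepsilon}-1=e^{-\lambda\rho/f}-1\le-\frac{\lambda\rho}{2f},$$
where the last step uses $\lambda\rho/f\le\lambda\varepsilon\le1$.

By convexity, $e^{KU}\le1+KG$ for $K\in[0,1]$. For each $j\ne i$, (3.1) therefore yields
$$\mathbb E\big[e^{K_jU(\xi_t^j)}\big]\le1+\nu_t\Big(-\frac{\lambda\rho}2+2\lambda R\beta_t\Big)=1-\frac{\ell}{N-1}\le e^{-\ell/(N-1)}.$$
These $N-1$ terms are independent, and the term $j=i$ contributes a factor at most $e$. Markov's inequality applied to $\exp\big(\sum_jK_jU(\xi_t^j)\big)$ bounds the failure probability by $e^{1-\ell}$. ∎

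### 3.2 Multistage Bound

The next result holds for every bandwidth $h>0$.

**Theorem 1 (Finite-Sample Bound)** *For $\eta>0$ and $\delta_2,\dots,\delta_T\in(0,1)$, set*
$$\ell_t=\log\frac{9N(1+2r/\eta)^{d_{t-1}}}{\delta_t},\qquad a_t=\frac{V_{t-1}\,\ell_t}{(N-1)\nu_t}.$$
*With probability at least $1-\sum_{t=2}^T\delta_t$,*
$$\Delta\le8e\sum_{t=2}^T\Big(\sigma_t\sqrt{a_t}+RTa_t+2RV_{t-1}\beta_t\Big)+4\eta\sum_{t=2}^TL_t.\tag{3.3}$$

*Proof* **The majorant.** Let $\lambda_t=\min\{2\sqrt{a_t}/\sigma_t,\ 1/(RT)\}$, and let $\rho_t$ be given by (3.2) with $\lambda=\lambda_t$ and $\ell=\ell_t$. Define functions $\Phi_t:\Xi_t\to[0,R]$ by $\Phi_T\equiv0$ and
$$\Phi_{t-1}(\xi)=\min\Big\{R,\ \Big(1+\frac1T\Big)\mathbb E[\Phi_t\mid\xi]+\lambda_t\sigma_t^2+\frac{2\rho_t}{f_{t-1}(\xi)}\Big\},\tag{3.4}$$
with value $R$ where $f_{t-1}$ vanishes. These functions do not depend on the data.

Take expectations in (3.4), drop the minimum and iterate. Since $(1+1/T)^T\le e$,
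$$\Phi_1(\xi_1)\le e\sum_{t=2}^T\big(\lambda_t\sigma_t^2+2\rho_tV_{t-1}\big)\le4e\sum_{t=2}^T\Big(\sigma_t\sqrt{a_t}+RTa_t+2RV_{t-1}\beta_t\Big).\tag{3.5}$$
The second step uses $2\rho_tV_{t-1}=4a_t/\lambda_t+8RV_{t-1}\beta_t$ and the choice of $\lambda_t$.

**The union bound.** Fix $t\ge2$ and $i$, condition on the $i$-th trajectory, and write $\xi=\xi_{t-1}^i$. A maximal $\eta$-separated subset of $\mathcal S_{t-1}(\xi)$ is an $\eta$-net. By comparison of volumes, it has at most $m_t=(1+2r/\eta)^{d_{t-1}}$ points.

Apply Lemma 1 to $\pm Q_t(x',\cdot)$ for each net point $x'$. Apply it also to $\Phi_t$, noting that $\mathbb V[\Phi_t\mid\xi]\le R\,\mathbb E[\Phi_t\mid\xi]$. Except with probability $3m_te^{1-\ell_t}\le\delta_t/N$, we obtain
$$\big|\hat{\mathbb E}[Q_t(x,\cdot)\mid\xi]-\mathcal Q_t(x,\xi)\big|\le\lambda_t\sigma_t^2+\frac{\rho_t}{f_{t-1}(\xi)}+2L_t\eta\qquad\forall x\in\mathcal S_{t-1}(\xi),\tag{3.6}$$
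$$\hat{\mathbb E}[\Phi_t\mid\xi]\le\Big(1+\frac1T\Big)\mathbb E[\Phi_t\mid\xi]+\frac{\rho_t}{f_{t-1}(\xi)}.\tag{3.7}$$
Hence both inequalities hold for all $t$ and $i$ with probability at least $1-\sum_t\delta_t$.

**The induction.** On this event we claim that, for all $t\in[T]$, $j\in[N]$ and $x\in\mathcal S_t(\xi_t^j)$,
$$\big|\hat{\mathcal Q}_{t+1}(x,\xi_t^j)-\mathcal Q_{t+1}(x,\xi_t^j)\big|\le\Phi_t(\xi_t^j)+2\eta\sum_{s>t}L_s.\tag{3.8}$$
For $t=T$ both sides vanish. Suppose the claim holds for some $t\ge2$. Minima over the same set differ by at most the uniform distance between their objectives. The right side of (3.8) therefore also bounds $|\hat Q_t(x,\xi_t^j)-Q_t(x,\xi_t^j)|$ for every $x\in\mathcal S_{t-1}$.

Average over $j$ with the NW weights at $\xi=\xi^i_{t-1}$. For $x\in\mathcal S_{t-1}(\xi)$, this gives
$$\big|\hat{\mathcal Q}_t(x,\xi)-\mathcal Q_t(x,\xi)\big|\le\hat{\mathbb E}[\Phi_t\mid\xi]+2\eta\sum_{s>t}L_s+\big|\hat{\mathbb E}[Q_t(x,\cdot)\mid\xi]-\mathcal Q_t(x,\xi)\big|.$$
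Insert (3.6) and (3.7), and note that the left side is also at most $R$. By (3.4), the result is (3.8) for $t-1$.

The case $t=1$, combined with (2.2) and (3.5), proves (3.3). ∎

### 3.3 The Guarantee of Park, Jia and Hanasusanto

It remains to compare (3.3) term by term with the bound of [9].

**Theorem 2 (Out-of-Sample Performance Guarantee [9, Theorem 3])** *Fix $\eta>0$, $\delta_2,\dots,\delta_T\in(0,1)$ and any constant $C>0$. For all sufficiently large $N$, with probability at least $1-\sum_{t=2}^T\delta_t$,*
$$\Delta\le2\sum_{t=2}^T\left(\sqrt{\frac{\sigma_t^2\,\Lambda_t}{CN^{\frac4{p+4}}\,g_{t-1}}}+2L_t\eta\right),\qquad\Lambda_t=\log\frac{e\,N^{t-2}\prod_{s=1}^{t-1}\max\{1,D_s/\eta\}^{d_s}}{\delta_t}.$$
*The same holds if $\eta$ and the $\delta_t$ vary with $N$ so that each $\Lambda_t=o(N^{4/(p+4)})$.*

This is inequality (2.8) of [9] with its unspecified factors made explicit. The constant in $O(N^{4/(p+4)})$ is arbitrary, and the $o(1)$ is zero from some $N$ on. The maxima only record that a net has at least one point.

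*Proof* Apply Theorem 1 with $\delta_t/2$ in place of $\delta_t$. Since $1+2r/\eta\le(1+2r/D_{t-1})\max\{1,D_{t-1}/\eta\}$, we have
$$\ell_2=O(\Lambda_2\log N),\qquad\log N\le\ell_t\le(1+o(1))\Lambda_t\quad(t\ge3).$$
By (A6), it follows that $a_t\to0$ and $\beta_t=o(\sqrt{a_t})$. The $t$-th bracket in (3.3) is thus $(1+o(1))\sigma_t\sqrt{a_t}$. As $16e^2<119$, it suffices to show that
$$119\,a_t\le\frac{\Lambda_t}{CN^{4/(p+4)}g_{t-1}}.\tag{3.9}$$

For $t=2$ this holds for large $N$, because $a_2=O(\Lambda_2N^{-1}\log N)$ and $g_1$ is a constant.

For $t\ge3$ and large $N$, we have $119\,a_t\le120\,V_{t-1}\Lambda_t/(\kappa h_0^pN^{4/(p+4)})$. So (3.9) holds as soon as one sample point satisfies
$$f_{t-1}(\xi_{t-1}^i)\le\frac{\theta}{V_{t-1}},\qquad\theta=\frac{\kappa\kappa_2h_0^p}{60\,C}.$$
Each sample point does so with a probability $\pi_t$ that does not depend on $N$. If $\theta\ge1$, then $\pi_t>0$ because $1/f_{t-1}(\tilde\xi_{t-1})$ has mean $V_{t-1}$. If $\theta<1$, then $\pi_t>0$ because $f_{t-1}$ is continuous with compact support, so the open set $\{0<f_{t-1}<\theta/V_{t-1}\}$ is nonempty.

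Thus (3.9) fails with probability at most $(1-\pi_t)^N$. This is eventually below $\delta_t/2$, since $\log(1/\delta_t)=o(N)$. ∎

Theorem 1 also gives a rate free of the random factors $g_t$.

**Corollary 1** *For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta=O\Big(T\,N^{-\frac2{p+4}}\sqrt{\log(NT/\delta)}\Big).$$
*The implied constant depends only on $p$, $h_0$, $r$, $R$ and the largest values of $d_t$, $\sigma_t$, $L_t$, $V_t$ and $M_t$.*

*Proof* Let $w$ be the expression inside the $O$. With $\eta=N^{-2/(p+4)}$ and $\delta_t=\delta/T$, the right side of (3.3) is $O(w+w^2)$. This settles the case $w\le1$. For $w>1$, use $\Delta\le2R$, which follows from (2.2). ∎

*Remark 1* The corresponding factor in [9, Corollary 1] is $T^{3/2}$. Both statements count only the explicit dependence on the horizon. The problem constants, including $R$, may themselves grow with $T$.

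## 4 Conclusion

The out-of-sample guarantee of [9] follows from one exponential moment bound and a comparison with a deterministic majorant. The majorant lets the one-stage errors be averaged under the true law of the process. This averaging handles the regions of low density and gives a bound for every sample size.

## A Complements to Section 2

The proofs in Section 3 do not use this appendix.

### A.1 Finiteness of the Lipschitz Constants

Hoffman's theorem [5] gives, for each matrix $A$, a constant $H(A)$ such that every $x\ge0$ lies within $H(A)\|Ax-u\|$ of $\{y\ge0:Ay=u\}$ whenever that set is nonempty. Suppose $H(A_t)\le H_t$ on $\Xi_t$, as is the case for deterministic $A_t$. Then each point of $\mathcal X_t(x,\xi)$ lies within $H_t\|B_t\|\|x-x'\|$ of $\mathcal X_t(x',\xi)$. Comparing objective values in (2.1), backward from $L_{T+1}=0$, shows that one may take
$$L_t=H_t\sup_{\Xi_t}\|B_t\|\Big(\sup_{\Xi_t}\|c_t\|+L_{t+1}\Big).$$
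This is the construction in [9, Appendix A.1].

That appendix infers the bound on $H(A_t)$ from compactness of $\Xi_t$, which is not sufficient. For $x,\xi\in[0,1]$, the program
$$\min\{-y_1:\ \xi y_1+y_2=x,\ y_1+y_3=1,\ y\ge0\}$$
has a nonempty compact feasible region. For $\xi>0$ its value is $-\min\{1,x/\xi\}$, whose Lipschitz constant $1/\xi$ is unbounded. In such a case $L_t=\infty$, and the guarantee is vacuous both in [9] and here.

### A.2 Densities That Jump at the Boundary

Suppose that $\Xi_2,\dots,\Xi_T$ are convex bodies. In place of (A5), let $f_{t-1,t}$ agree on $\Xi_{t-1}\times\Xi_t$ with a twice continuously differentiable function, and vanish elsewhere. Let $t\ge3$ and $h\le1$. For $\xi\in\Xi_{t-1}$, put
$$s(\xi)=\operatorname{dist}(\xi,\partial\Xi_{t-1}),\qquad\omega(\xi)=\frac1\kappa\int_{\{u:\ \xi+hu\in\Xi_{t-1}\}}\mathcal K(u)\,du.$$
By convexity, the domain of integration contains $\Xi_{t-1}-\xi$. Hence $\omega$ has a positive lower bound independent of $\xi$ and $h$. At interior points, $\omega\to1$ as $h\to0$.

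In the expansion leading to (3.1), the linear term still cancels on the ball $\|u\|\le s(\xi)/h$. Thus (3.1) and Lemma 1 hold with $f_{t-1}$ replaced by $\omega f_{t-1}$, and $\beta_t$ replaced by
$$\beta_t(\xi)=O\big(h^2+he^{-s(\xi)/(2h)}\big).$$

Make the same substitutions in (3.4). In (3.5), the factor $V_{t-1}$ inside $a_t$ becomes $\int_{\{f_{t-1}>0\}}1/\omega$, which tends to $V_{t-1}$ by dominated convergence. The product $V_{t-1}\beta_t$ becomes $\int_{\{f_{t-1}>0\}}\beta_t/\omega$. This is $O(h^2)$, because the points of a convex body within distance $\tau$ of its boundary have volume $O(\tau)$.

The proof of Theorem 2 now applies with $\theta=1$. The guarantee therefore also holds for these densities, with $C=\kappa\kappa_2h_0^p/60$.
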